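# Exact slow manifolds and Gaussian finite-size drift near stable stationary states of low-rank recurrent networks

Claude

*Autonomous unpublished manuscript*

## Summary

Mean-field theory describes an infinite recurrent network with low-rank plus random connectivity through a few order parameters. Where it predicts a continuous attractor, it leaves the motion of a finite network along that attractor undetermined. We prove a finite-size version of the stationary theory. We assume fixed rank, independent and identically distributed loadings with finite moments, an independent Gaussian random part, and a smooth bounded transfer function with bounded derivatives. For every compact manifold of stationary solutions that is stable in the mean-field sense, a large network of $N$ units has, with high probability, an exactly invariant manifold of the same dimension. This manifold attracts a neighborhood of fixed radius per unit, at a rate independent of $N$. The flow on it is $N^{-1/2}$ times a vector field that converges in law to an explicit Gaussian field. For ring and sphere attractors of isotropic Gaussian tanh networks, the result covers every random strength below the mean-field onset of chaos. It gives the limit law of the number of surviving equilibria, and the mean of this law diverges at the onset.

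## Introduction

A theory of recurrent networks should predict their collective dynamics from their connectivity. Building on Sompolinsky et al. (1988), Mastrogiuseppe and Ostojic (2018) gave such a prediction for connectivities that add a rank-$r$ structure to a random matrix. Their dynamical mean-field (DMF) theory reduces the stationary states to $r+1$ scalar equations, and decides stability from a bulk radius and a small matrix. It was later extended to structure correlated with the random part (Schuessler et al., 2020) and, without a random part, to several populations (Beiran et al., 2021).

These theories are derived heuristically at $N=\infty$. Rigorous mean-field limits for related systems hold on bounded time intervals (Ben Arous and Guionnet, 1995; Celentano et al., 2021). For iterations with Gaussian matrices, Reeves (2025) obtained errors of order $N^{-1/2}$ per unit over a fixed number of steps, and Li and Wei (2022) controlled polynomially many steps of particular message-passing algorithms.

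A continuous attractor requires more than an error bound. The mean-field velocity along it is zero, so the term of order $N^{-1/2}$ governs the long-time behavior. In simulations of a ring attractor, Mastrogiuseppe and Ostojic saw slow relaxation to a few isolated equilibria. Ságodi et al. (2024) also saw limit cycles, and interpreted both outcomes through the persistence theorem of Fenichel (1971). That theorem concerns small perturbations in a fixed dimension. Here the dimension grows, and the random matrix has norm of order one.

We prove that the finite network nevertheless reduces exactly to a low-dimensional system, and we find the limit law of that system. The result is local, and applies to stable stationary DMF solutions under the model assumptions below. It holds for all times and does not require weak random connectivity. To our knowledge, neither the reduction nor the law of the drift has been established in this regime.

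## Results

We consider the rate network

$$\dot x=f(x):=-x+J\phi(x)+I,\qquad J_{ij}=g\chi_{ij}+\frac{m_i\cdot n_j}{N},\tag{1}$$

under the following assumptions.

- The rank $r$ and the random strength $g>0$ are fixed. The $\chi_{ij}$ are independent $\mathcal N(0,1/N)$ variables.
- The loadings $w_i=(m_i,n_i,I_i)\in\mathbb R^r\times\mathbb R^r\times\mathbb R$ are independent copies of a vector $(m,n,I)$ with all moments finite. They are independent of $\chi$.
- The function $\phi$ is smooth, and it and each of its derivatives are bounded.

Distances are measured per unit: $\|x\|^2=N^{-1}\sum_i x_i^2$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$.

### Stationary solutions and their stability

The order parameters of a state $x$ are its overlaps with the left-connectivity vectors and the variance of the random input it generates:

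$$\Omega(x)=\frac1N\sum_i\Psi(n_i,x_i),\qquad \Psi(n,x)=\big(n\phi(x),\,g^2\phi(x)^2\big).$$

For $\theta=(\kappa,\Delta)\in\mathbb R^r\times(0,\infty)$, a mean-field unit has activation

$$x_\theta=m\cdot\kappa+I+\sqrt\Delta\,z(\theta),\tag{2}$$

where $z(\theta)$ is standard normal and independent of $(m,n,I)$. Put $F(\theta)=\mathbb E\Psi(n,x_\theta)$ and $\mathcal M(\theta)=DF(\theta)$.

A *stable stationary manifold* is a compact, connected, smooth submanifold $\mathcal S\subset\mathbb R^r\times(0,\infty)$ without boundary, of dimension $d\ge0$, such that at every $\theta\in\mathcal S$:

- **(S1)** $F(\theta)=\theta$.
- **(S2)** $g^2\,\mathbb E\phi'(x_\theta)^2<1$.
- **(S3)** The eigenvalue $1$ of $\mathcal M$ has algebraic multiplicity $d$, and all other eigenvalues have real part below $1$.

Condition (S1) is the stationary DMF system of Mastrogiuseppe and Ostojic. Conditions (S2) and (S3) correspond to their bulk and outlier criteria. An isolated solution has $d=0$, and a ring has $d=1$.

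Let $\Pi(\theta)$ be the spectral projection of $\mathcal M$ for the eigenvalue $1$. Differentiating (S1) shows that its range is the tangent space of $\mathcal S$. Let $\Lambda=(1-\mathcal M+\Pi)^{-1}(1-\Pi)$, so that $(1-\mathcal M)\Lambda=1-\Pi$.

Finite-size effects also depend on the correlations between different stationary states. We take $z(\cdot)$ to be the centered Gaussian field whose correlation $\gamma$ solves

$$\gamma(\theta,\theta')=\frac{\mathbb E[\phi(x_\theta)\phi(x_{\theta'})]}{\sqrt{b(\theta)b(\theta')}},\qquad b(\theta)=\mathbb E\phi(x_\theta)^2.\tag{3}$$

Near $\mathcal S$ this equation has a unique solution, and the field is smooth (see *Methods*). Let $G$ be the centered Gaussian field with the same covariance as $\theta\mapsto\Psi(n,x_\theta)$.

### Finite networks reduce exactly to low-dimensional dynamics

**Theorem 1.** *Let $\mathcal S$ be a stable stationary manifold of the model above. There are constants $\delta,c,C>0$, independent of $N$, such that w.o.p. there exist a $C^1$ embedding $Y_N:\mathcal S\to\mathbb R^N$ and a $C^1$ tangent vector field $V_N$ on $\mathcal S$ with the following properties.*

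*(i) The manifold $\mathcal A_N=Y_N(\mathcal S)$ is invariant under (1), and the dynamics on it are*

$$\dot\theta=N^{-1/2}V_N(\theta).\tag{4}$$

*(ii) For every solution $x(t)$ of (1) that starts within distance $\delta$ of $\mathcal A_N$, there is a solution of (4) with*

$$\|x(t)-Y_N(\theta(t))\|\le Ce^{-ct}\quad\text{for all }t\ge0.$$

*(iii) Write $\Omega(Y_N(\theta))=\theta+N^{-1/2}H_N(\theta)$. As $N\to\infty$,*

$$(V_N,H_N)\longrightarrow(\Pi G,\ \Lambda G)\quad\text{in law in }C^1(\mathcal S).\tag{5}$$

*(iv) The network can be coupled to independent copies $z_1,\dots,z_N$ of the field $z$, independent of the loadings, as follows. Put $x_{i,\theta}=m_i\cdot\kappa+I_i+\sqrt\Delta z_i(\theta)$ and $G_N(\theta)=N^{-1/2}\sum_i[\Psi(n_i,x_{i,\theta})-F(\theta)]$. Then w.o.p.*

$$\max_i\sup_{\theta\in\mathcal S}|Y_{N,i}(\theta)-x_{i,\theta}|+\big\|(V_N,H_N)-(\Pi G_N,\Lambda G_N)\big\|_{C^1}\le N^{-c}.$$

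Part (iv) proves the DMF description (2) for all units and all states of the manifold at once. Part (iii) supplies the next order. For $d=0$ it is a central limit theorem for the order parameters of an attracting equilibrium, with limit $(1-\mathcal M)^{-1}G$. For $d\ge1$ it says that, on the time scale $\sqrt N$, the network follows the random differential equation $\dot\theta=\Pi G(\theta)$.

### Slow dynamics on ring and sphere attractors

We now take $\phi=\tanh$, $I=0$ and $r\ge2$. The $r$ pairs $(m^{(k)},n^{(k)})$ are independent centered Gaussian pairs, with variances $\Sigma_m^2,\Sigma_n^2$ and covariance $\lambda$, where $1<\lambda<\Sigma_m\Sigma_n$. For $r=2$ this is the ring model of Mastrogiuseppe and Ostojic.

With $z$ standard normal, define $q$, $b$ and $g_c$ by

$$\lambda\,\mathbb E\phi'(\sqrt q z)=1,\qquad b=\mathbb E\phi(\sqrt qz)^2=1-\frac1\lambda,\qquad g_c^{-2}=\mathbb E\phi'(\sqrt qz)^2.$$

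The value $g_c>1$ is the DMF onset of chaos. For $0<g<g_c$, the stationary solutions include the sphere

$$\mathcal S=\{(\kappa_0\omega,\ g^2b):|\omega|=1\},\qquad \Sigma_m^2\kappa_0^2=q-g^2b,$$

of dimension $d=r-1$. Let $\mathcal C(Q)=\mathbb E\phi(x)\phi(x')$, where $x,x'$ are jointly Gaussian and centered, with variance $q$ and covariance $Q$. For $t\in[-1,1]$, let $Q(t)\in[-q,q]$ be the unique solution of

$$Q=(q-g^2b)\,t+g^2\mathcal C(Q).\tag{6}$$

**Theorem 2.** *In this model, $\mathcal S$ is a stable stationary manifold for every $0<g<g_c$. The limiting drift $V=\Pi G$ has the following properties.*

*(i) For tangent vectors $\tau\perp\omega$ and $\tau'\perp\omega'$, with $Q=Q(\omega\cdot\omega')$,*

$$\mathbb E\big[(\tau\cdot V(\omega))(\tau'\cdot V(\omega'))\big]=\Sigma_n^2(\tau\cdot\tau')\,\mathcal C(Q)+\lambda^2\kappa_0^2(\tau\cdot\omega')(\tau'\cdot\omega)\,\mathcal C'(Q).\tag{7}$$

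*(ii) The number of equilibria of (1) within distance $\delta$ of $\mathcal A_N$ converges in law to the number $\mathcal Z$ of zeros of $V$. Put*

$$s_1=\frac{q-g^2b}{b\,(g_c^2-g^2)},\qquad s_2=\frac{\lambda^2(q-g^2b)}{b\,g_c^2\,\Sigma_m^2\Sigma_n^2}.$$

*Then $\mathbb E\mathcal Z=\mathrm{vol}(S^d)\,(2\pi)^{-d/2}\,\mathbb E|\det\Xi|$, where $\Xi$ is the centered Gaussian $d\times d$ matrix with*

$$\mathbb E\,\Xi_{ij}\Xi_{kl}=s_1\delta_{ik}\delta_{jl}+s_2\delta_{il}\delta_{jk}+(1+s_2)\delta_{ij}\delta_{kl}.$$

*In particular, $\mathbb E\mathcal Z\asymp(g_c-g)^{-d/2}$ as $g\uparrow g_c$. On the ring,*

$$\mathbb E\mathcal Z=2\sqrt{1+s_1+2s_2}.\tag{8}$$

*(iii) Let $\mathcal O$ be a $C^1$-open set of tangent fields that contains an odd field, meaning one with $V^0(-\omega)=-V^0(\omega)$. Then $\liminf_N\mathbb P(V_N\in\mathcal O)>0$.*

Two choices of $\mathcal O$ show how far a finite network can depart from the stationary prediction.

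For $r=2$, take a neighborhood of a uniform rotation. With probability bounded away from zero as $N\to\infty$, the ring then carries no equilibrium. It is an attracting periodic orbit with period of order $\sqrt N$.

For $r\ge4$, place a flow with a hyperbolic horseshoe in a small ball of the sphere, and extend it as an odd field. Horseshoes persist under $C^1$ perturbations. With probability bounded away from zero, the network therefore has a slow chaotic invariant set, although $g<g_c$.

## Discussion

Near a stable stationary manifold, the DMF equations are the first term of an expansion of an exact reduced system. The second term is the sampling error of $N$ independent mean-field units. Its part tangent to $\mathcal S$ produces a drift, and the remaining part displaces the order parameters.

Drift caused by heterogeneity is a familiar feature of bump attractors, where it has been computed perturbatively (Itskov et al., 2011; Seeholzer et al., 2019). Darshan and Rivkind (2022) studied approximate manifold attractors in trained heterogeneous networks. Formal finite-size expansions were developed for low-rank networks by Castellanos et al. (1998) and for random networks by Crisanti and Sompolinsky (2018). Beiran et al. (2021) traced the slow manifold at $g=0$ to sampling errors in the overlap matrix. Equations (6) and (7) include the random connectivity to all orders in $g$. It shortens the correlation length of the drift, which causes the divergence in (8).

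Several questions remain open. We do not determine which distant initial states reach the neighborhood in Theorem 1. We do not treat oscillatory or chaotic DMF solutions, growing rank, or structure correlated with $\chi$. Equation (8) is the mean of the limit law, with $N\to\infty$ taken before $g\uparrow g_c$.

## Methods

### Notation

We write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $\|u\|_p^p=N^{-1}\sum_i|u_i|^p$. The vector $m\kappa$ has entries $m_i\cdot\kappa$. Constants $c,C$ are independent of $N$ and may change from line to line. We write $A\prec a_N$, or $A=O_\prec(a_N)$, if $\|A\|\le N^\epsilon a_N$ w.o.p. for every $\epsilon>0$.

The bound $\|\chi\|\le3$ fails with probability at most $e^{-cN}$. W.o.p. each fixed empirical moment of the loadings is bounded, and $\max_i|w_i|\prec1$. In particular, $f$ and $\Omega$ are $C$-Lipschitz.

For a smooth function $h$ with values in any normed space, local polynomial interpolation on a grid of mesh $s$ gives

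$$\|h\|_{C^j}\le C_p\Big(s^{-j}\max_{\rm grid}\|h\|+s^{p-j}\|h\|_{C^p}\Big),\qquad j<p.\tag{9}$$

The left side is taken on a slightly smaller domain, and on $\mathcal S$ we use charts. Choosing $s=N^{-\epsilon}$ and $p$ large gives the *interpolation rule*: if $\sup\|h\|\prec N^{-a}$ and every derivative of $h$ is $\prec1$, then every derivative is $\prec N^{-a}$.

### Overview of the finite-size theory

Define

$$T(x,\theta)=m\kappa+I+\sqrt\Delta\,\chi\frac{\phi(x)}{\|\phi(x)\|},\qquad\text{so that}\qquad f(x)=-x+T(x,\Omega(x)).\tag{10}$$

We first freeze $\theta$ and solve $x=T(x,\theta)$ to high accuracy by iteration. A small correction turns these solutions into a manifold that is invariant up to $O_\prec(N^{-1})$. We show that the flow contracts toward it from a finite distance, and deduce that an exact invariant manifold lies nearby. Finally, we couple the iteration to independent units.

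The Gaussian conditioning in Lemma 1 is due to Bolthausen (2014), and orthonormal versions appear in Li and Wei (2022) and Reeves (2025). The perturbation that regularizes a Gram matrix follows Berthier et al. (2020). The passage from approximate to exact manifolds follows the approach of Fenichel (1971) and Bates et al. (2008). We give it in full to keep the constants independent of $N$.

### Details of the finite-size theory

#### The mean-field activation field

On $\mathcal S$ we have $\Delta=g^2b(\theta)$. By (S2), there are a compact tubular neighborhood $\Theta$ of $\mathcal S$ and numbers $\rho_0<\rho<\bar\rho<1$ such that, on $\Theta$, both $\Delta$ and $b$ are positive and

$$\Delta\,\mathbb E\phi'(x_\theta)^2\le\rho_0^2\,b(\theta).\tag{11}$$

We shrink $\Theta$ when applying (9).

Write the right side of (3) as $\Gamma_{\theta\theta'}(\gamma)$. It maps $[-1,1]$ into itself. Gaussian integration by parts and the Cauchy–Schwarz inequality give

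$$|\Gamma'_{\theta\theta'}|=\sqrt{\frac{\Delta\Delta'}{b(\theta)b(\theta')}}\;\big|\mathbb E\phi'(x_\theta)\phi'(x_{\theta'})\big|\le\rho_0^2.\tag{12}$$

So (3) has a unique solution, and $\gamma(\theta,\theta)=1$.

Repeated integration by parts shows that $\Gamma$ is smooth in all its variables, up to $\gamma=\pm1$. The solution is therefore smooth by the implicit function theorem. It is positive semidefinite, because iterating (3) from $\gamma\equiv1$ produces correlation kernels that converge to it. Hence $z$ exists and has smooth paths, whose $C^p$ norms have all moments.

#### Probing the random connectivity

Call $v_1,\dots,v_L$, with $L\le N$, a *probe sequence* if each $v_j$ is a measurable function of the loadings, of independent auxiliary randomness, and of $\chi v_1,\dots,\chi v_{j-1}$. Let $e_1,\dots,e_L$ be its Gram–Schmidt basis. If $v_j$ adds no new direction, choose any measurable unit vector $e_j$ orthogonal to the earlier ones.

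Put $Z=(\chi e_1,\dots,\chi e_L)$, with rows $Z_i$. A vector $v$ with coordinates $a$ in this basis satisfies $\chi v=Za$ and $\|v\|=|a|$.

**Lemma 1.** *The entries of $Z$ are independent standard normals, independent of the loadings. If $h(w,y)$ and $\nabla_yh$ grow at most polynomially, then*

$$\sup_{|a_1|,\dots,|a_p|\le1}\Big|\frac1N\sum_ih(w_i,Z_ia_1,\dots,Z_ia_p)-\mathbb Eh(w_1,Z_1a_1,\dots,Z_1a_p)\Big|\prec L^CN^{-1/2}.\tag{13}$$

*If also $|h|+|\nabla_yh|\le C(1+|y|^2)$ and $L=O(\log N)$, the supremum exceeds a fixed $\epsilon>0$ with probability at most $e^{-cN}$.*

*Proof.* By induction, given the loadings, the auxiliary randomness and the first $j-1$ columns of $Z$, the vector $e_j$ is known and the restriction of $\chi$ to $\{e_1,\dots,e_{j-1}\}^\perp$ has its original Gaussian law. This gives the first claim.

For (13), discard the summands with $|w_i|+|Z_i|>N^\epsilon\sqrt L$. W.o.p. there are none, and the change in the expectation is negligible. Apply Hoeffding's inequality on a polynomially fine net of the $a_l$, which has $e^{O(L\log N)}$ points. The gradient bound extends the estimate off the net.

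For the last claim the summands are subexponential. Use Bernstein's inequality on the net, and extend off the net on the event $\max_i|Z_i|\le N$. ∎

For a unit vector $u$, define

$$x(u)=m\kappa+I+\sqrt\Delta\chi u,\qquad \mathcal U_\theta(u)=\frac{\phi(x(u))}{\|\phi(x(u))\|}.$$

Take any probe sequence of length $O(\log N)$, and let $\mathcal V$ be the span of its basis. Orthogonal coordinate vectors give independent Gaussians in (13). By (11), outside an event of probability $e^{-cN}$,

$$\|\phi(x(u))\|\ge c,\qquad \sqrt\Delta\,\|\phi'(x(u))\,\chi y\|\le\rho\,\|\phi(x(u))\|\,\|y\|\tag{14}$$

for all unit $u\in\mathcal V$ and all $y\in\mathcal V$ orthogonal to $u$. Products of vectors are entrywise. In particular, $\|D\mathcal U_\theta(u)y\|\le\rho\|y\|$. For the same $u$ and $y$,

$$\Omega(x(u))=F(\theta)+O_\prec(N^{-1/2}),\qquad D\Omega(x(u))\,\chi y\prec N^{-1/2}\|y\|.\tag{15}$$

Finally, w.o.p. all $y\in\mathcal V$ satisfy

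$$\|\chi y\|_p\le C_p\|y\|,\qquad \|\chi y\|_\infty\le\max_i|Z_i|\,\|y\|\prec\|y\|.\tag{16}$$

#### Network states at fixed order parameters

Set $u^0=(1,\dots,1)$, $u^{k+1}=\mathcal U_\theta(u^k)$ and $x^k=x(u^k)$. A vanishing denominator has exponentially small probability, and any convention may be used there. Let $K=\lceil3\log N/|\log\bar\rho|\rceil$, and define

$$X(\theta)=x^K(\theta),\qquad E_N(\theta)=\Omega(X(\theta))-F(\theta).$$

**Lemma 2.** *For each multi-index $\alpha$ and each $p<\infty$, w.o.p. and uniformly in $\theta\in\Theta$ and $k\le K+1$,*

$$\|\partial^\alpha u^k\|+\|\partial^\alpha x^k\|_p\le C_{\alpha,p},\qquad\|\partial^\alpha x^k\|_\infty\prec1,$$

$$\partial^\alpha[T(X,\theta)-X]\prec N^{-3},\qquad \partial^\alpha E_N\prec N^{-1/2}.$$

*Proof.* Fix $\theta$. The iterates, together with their derivatives up to a fixed order, form a probe sequence of length $O(\log N)$. Integrating (14) along a great circle shows that $\mathcal U_\theta$ contracts the spherical distance between successive iterates by the factor $\rho$. Hence $\|u^{K+1}-u^K\|$ and $\|T(X,\theta)-X\|$ are $O(N^{-3})$.

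We bound the derivatives by induction on $|\alpha|$. The chain rule gives

$$\partial^\alpha u^{k+1}=D\mathcal U_\theta(u^k)\,\partial^\alpha u^k+O(1).$$

The remainder contains only derivatives of lower order, and is bounded by (16) and Hölder's inequality. Differentiating $\|u^k\|^2=1$ shows that the component of $\partial^\alpha u^k$ along $u^k$ is also $O(1)$. So (14) yields $\|\partial^\alpha u^{k+1}\|\le\rho\|\partial^\alpha u^k\|+C_\alpha$. This bounds $\partial^\alpha u^k$, and (16) bounds $\partial^\alpha x^k$. Equation (15) gives $E_N\prec N^{-1/2}$.

For uniformity, take a union bound over a polynomially fine grid of $\Theta$. As long as the norms $\|\phi(x^k)\|$ exceed $c/2$, the chain rule bounds each fixed derivative of the iterates by $C^KN^C$, which is a power of $N$. On a fine enough grid, continuity therefore extends both the lower bound on these norms and the estimates to every $\theta$. The interpolation rule gives the last two claims. ∎

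#### Linearized dynamics

Write $u=u^K$ and $\Phi'=\mathrm{diag}\,\phi'(X)$, and let $P_u^\perp$ be the orthogonal projection onto $u^\perp$. Define

$$A=\frac{\sqrt\Delta}{\|\phi(X)\|}P_u^\perp\Phi',\qquad B=\chi A,\qquad U=\Big(m,\ \frac{\chi u}{2\sqrt\Delta}\Big),\qquad W=D\Omega(X).$$

Up to $O(N^{-3})$, $B$ and $U$ are the derivatives of $T$ in $x$ and in $\theta$ at $(X,\theta)$. For $\theta\in\mathcal S$ we have $\Omega(X)=\theta+E_N$. By (10), the Jacobian of the network at $X$ is then

$$\mathcal L=-1+J\Phi'=-1+B+UW+O_\prec(N^{-1/2}).\tag{17}$$

**Lemma 3.** *The following hold w.o.p., uniformly in $\theta\in\mathcal S$.*

*(a) $\|B^j\|\le C\bar\rho^{\,j}$ for all $j\ge0$. Hence $R=(1-B)^{-1}$ is bounded, and $DX=RU+O_\prec(N^{-3})$.*

*(b) $WU=\mathcal M+O_\prec(N^{-1/2})$. Moreover, $\sum_{j\ge1}j\|WB^jU\|\prec N^{-1/2}$ and $\sum_{j\ge0}(j+1)\|B^jU\|_\infty\prec1$.*

*(c) Put $\mathcal P=DX\,\Pi WR$. For each fixed $t_0$ and all $0\le t\le t_0$, we have $\|e^{t\mathcal L}-\mathcal P\|\le Ce^{-ct}+o(1)$, where $c,C$ do not depend on $t_0$.*

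*(d) For fixed $t_0,\epsilon>0$ there is $\epsilon'>0$ such that $\|1_{\mathcal I}\,e^{t\mathcal L}J\,1_{\mathcal I'}\|\le\epsilon$ for all $0\le t\le t_0$ and all index sets with $|\mathcal I|,|\mathcal I'|\le\epsilon'N$. Here $1_{\mathcal I}$ is the coordinate projection.*

*Proof.* We work at fixed $\theta$. Uniformity follows from a polynomial grid, as in Lemma 2.

(a) Let $y_0$ be an independent, uniformly distributed unit vector. Append to the iterates the probes $y_1=Ay_0$ and $y_{j+1}=A\chi y_j$, for $j<K$. They are orthogonal to $u$, and $B^jy_0=\chi y_j$. By (14), $\|B^jy_0\|\le C\rho^j$ for all $j\le K$, outside an event of probability $e^{-c_1N}$.

Now condition on the network. For a small constant $\epsilon_1$, the overlap of $y_0$ with a top right singular vector of $B^j$ exceeds $\epsilon_1$ with probability at least $e^{-c_1N/2}$. On that event, $\|B^jy_0\|\ge\epsilon_1\|B^j\|$. Therefore

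$$\mathbb P\big(\|B^j\|>C\rho^j/\epsilon_1\big)\le e^{-c_1N/2}.$$

Choose a fixed $j$ with $C\rho^j/\epsilon_1\le\bar\rho^{\,j}$, and use submultiplicativity to bound all powers. The formula for $DX$ follows by differentiating $T(X,\theta)-X$ and using Lemma 2.

(b) The first claim is (13), applied to the $\theta$-derivative of the integrand that defines $F$. Next use the probes from (a), with $y_0$ a column of $U$. For $1\le j\le K$, equations (14)–(16) give $WB^jU\prec N^{-1/2}\rho^j$ and $\|B^jU\|_\infty\prec\rho^j$. Also $\|U\|_\infty\prec1$. The terms with $j>K$ are negligible by (a), because $\bar\rho^K\le N^{-3}$ and $\|\cdot\|_\infty\le\sqrt N\|\cdot\|$.

(c) Put $S_t=e^{t(B-1)}$. By (a) and (b),

$$\|S_t\|\le Ce^{-(1-\bar\rho)t},\qquad\int_0^\infty S_t\,dt=R,\qquad WS_tU=e^{-t}\mathcal M+o(1).$$

With $y(t)=We^{t\mathcal L}$, equation (17) and Duhamel's formula give

$$e^{t\mathcal L}=S_t+\int_0^tS_{t-s}Uy(s)\,ds+o(1).\tag{18}$$

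Applying $W$ gives a Volterra equation for $y$ with kernel $e^{-(t-s)}\mathcal M$. Its solution is

$$y(t)=WS_t+\int_0^t\mathcal Me^{(t-s)(\mathcal M-1)}WS_s\,ds+o(1).$$

By (S3) and compactness, $e^{t(\mathcal M-1)}=\Pi+O(e^{-ct})$. So $y(t)=\Pi WR+O(e^{-ct})+o(1)$. Substituting this into (18) proves (c).

(d) By truncating the exponential series, it suffices to treat $(J\Phi')^jJ$ for fixed $j$. For a deterministic unit vector $y_0$, append the probes $y_0$ and $y_{l+1}=\Phi'Jy_l$, for $l<j$. Then

$$(J\Phi')^jJy_0=Jy_j=ma'+Za,\qquad |a|+|a'|\le C_j.$$

Hölder's inequality gives $\|1_{\mathcal I}\,ma'\|\le C_j\epsilon'^{1/4}$. The submatrix of $Z$ with rows in $\mathcal I$ has Euclidean operator norm at most $\sqrt{|\mathcal I|}+\sqrt L+\epsilon_2\sqrt N$, outside an event of probability $e^{-\epsilon_2^2N/2}$.

Take a union bound over $\mathcal I$, over $\mathcal I'$, and over a $1/2$-net of unit vectors $y_0$ supported on $\mathcal I'$. There are at most $e^{C\epsilon'\log(1/\epsilon')N}$ choices. Choosing first $\epsilon_2$ and then $\epsilon'$ small proves (d). ∎

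#### An approximately invariant manifold

On $\mathcal S$, define

$$v_N=\Pi E_N,\qquad h_N=\Lambda E_N,\qquad \xi=RUh_N-R^2Uv_N,\qquad Y=X+\xi.$$

Lemma 3(b) gives $\|\xi\|_\infty\prec N^{-1/2}$. By Lemma 2, all derivatives of $B$ and $U$, and hence of $R$, are $\prec1$. Thus $\|\partial^\alpha\xi\|\prec N^{-1/2}$, and

$$\|\partial^\alpha Y\|\le C_\alpha,\qquad\|\partial^\alpha Y\|_\infty\prec1.\tag{19}$$

Up to errors $O_\prec(N^{-1})$, equation (10) gives $f(X)=UE_N$, and Lemma 3(b) gives $W\xi=\mathcal M(h_N-v_N)$. Taylor's formula and (17) now yield

$$f(Y)=U\big[E_N-h_N+\mathcal M(h_N-v_N)\big]+RUv_N+O_\prec(N^{-1}).$$

The bracket vanishes, because $\mathcal Mv_N=v_N$ and $(1-\mathcal M)h_N=E_N-v_N$. Expanding $\Omega(Y)$ in the same way, we obtain

$$f(Y)=DY\,v_N+O_\prec(N^{-1}),\qquad\Omega(Y)=\theta+h_N+O_\prec(N^{-1}).\tag{20}$$

By (19) and the interpolation rule, both errors are $\prec N^{-1}$ in $C^1(\mathcal S)$.

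The map $\Omega$ is $C$-Lipschitz, and $\Omega\circ Y$ is $C^1$-close to the identity. So $Y$ is a bi-Lipschitz embedding with constants independent of $N$. Together with (19), this gives a tubular neighborhood of $Y(\mathcal S)$ of fixed radius. In it we write

$$x=Y(\vartheta(x))+\nu(x),$$

where $Y(\vartheta(x))$ is the nearest point of $Y(\mathcal S)$. The implicit function theorem, applied to $\langle x-Y(\theta),DY(\theta)\rangle=0$, bounds each derivative of $\vartheta$ and $\nu$ independently of $N$. At $Y(\theta)$, the derivative $D\nu$ is the orthogonal projection $P_\theta^\perp$ onto the normal space.

#### Attraction from a finite distance

Let $\psi_t$ be the flow of (1).

**Lemma 4.** *There are constants $t_0,\delta>0$ such that w.o.p. the map $\psi=\psi_{t_0}$ satisfies $\|D(\nu\circ\psi)\|\le1/4$ on the tube $\mathcal T=\{\|\nu\|\le\delta\}$.*

*Proof.* Let $\|x-Y(\theta)\|\le\delta$. For large $N$, Grönwall's inequality gives $\|\psi_tx-X(\theta)\|\le C_{t_0}\delta$ for $|t|\le t_0$. The Jacobian along this trajectory is $\mathcal L+J\mathcal D_t$, where

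$$\mathcal D_t=\mathrm{diag}\big(\phi'(\psi_tx)-\phi'(X)\big).$$

The entries of $\mathcal D_t$ are bounded by $2\sup|\phi'|$, and at most $C_{t_0}\delta N$ of them exceed $\sqrt\delta$ in absolute value.

Fix $t_0$ and $\epsilon$, and take $\delta$ small. Splitting $\mathcal D_t$ into its large and small entries, Lemma 3(d) and the bound $\|DX\|_4\le C$ give

$$\|\mathcal D_s\,e^{(s-s')\mathcal L}J\,\mathcal D_{s'}\|\le\epsilon,\qquad\|\mathcal D_s\mathcal P\|\le\epsilon\qquad(0\le s'\le s\le t_0).$$

Apply Duhamel's formula twice. The first of these bounds controls the double integral, so

$$D\psi(x)=e^{t_0\mathcal L}+\int_0^{t_0}e^{(t_0-s)\mathcal L}J\mathcal D_s\,e^{s\mathcal L}\,ds+O(C_{t_0}\epsilon).$$

We have $P_\theta^\perp\mathcal P=o(1)$. Lemma 3(c) therefore gives

$$\|P_\theta^\perp e^{t\mathcal L}\|\le Ce^{-ct}+o(1),\qquad\|\mathcal D_se^{s\mathcal L}\|\le Ce^{-cs}+\epsilon+o(1).$$

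Since $D\nu(\psi x)=P_\theta^\perp+O(C_{t_0}\delta)$, we conclude that

$$\|D(\nu\circ\psi)(x)\|\le C(1+t_0)e^{-ct_0}+C_{t_0}(\epsilon+\delta)+o(1).$$

Choose $t_0$, then $\epsilon$, then $\delta$. We also take $\delta$ so small that $\psi_t(\mathcal T)$ stays in the tubular neighborhood for $|t|\le t_0$. ∎

#### The exact invariant manifold

**Construction.** Equation (20) gives $\nu(\psi(Y(\theta)))\prec N^{-1}$. Hence, by Lemma 4,

$$\|\nu(\psi x)\|\le\tfrac14\|\nu(x)\|+O_\prec(N^{-1})\qquad(x\in\mathcal T).$$

So $\psi(\mathcal T)\subset\mathcal T$. The compact set $\mathcal A_N=\bigcap_{j\ge0}\psi^j(\mathcal T)$ satisfies $\psi(\mathcal A_N)=\mathcal A_N$, and $\nu\prec N^{-1}$ on it.

For $|t|\le t_0$, the set $\psi_t(\mathcal A_N)$ lies in $\mathcal T$ and is mapped onto itself by $\psi$. It is therefore contained in $\mathcal A_N$, so $\mathcal A_N$ is invariant under the flow.

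The map $\vartheta\circ\psi^j\circ Y:\mathcal S\to\mathcal S$ is homotopic to the identity through the flow. It has degree one modulo two, and is therefore onto. By compactness, $\vartheta(\mathcal A_N)=\mathcal S$.

**The set is a graph.** Put $\eta=N^{-3/4}$, and suppose $\|x-Y(\theta)\|\le N^{-4/5}$. Let $\theta_t$ be the flow of $v_N$ started at $\theta$. By (20), $\psi_tx$ stays within $CN^{-4/5}$ of $Y(\theta_t)$ for $0\le t\le t_0$.

By the $C^1$ form of (20) and the bound $\|DY\|_\infty\prec1$, the derivative $D_\theta[Y(\theta_t)]$ solves the variational equation along $\psi_tx$ up to $O_\prec(N^{-4/5})$. Thus $D\psi(x)DY(\theta)=D_\theta[Y(\theta_{t_0})]+o(\eta)$. This implies

$$D(\nu\circ\psi)(x)\,DY(\theta)=o(\eta),\qquad D\psi(x)\,DY(\theta)=DY(\theta)+o(1).\tag{21}$$

For two points $x,x'$ with $\|\nu\|\le N^{-4/5}$, put

$$d_\parallel=\|Y(\vartheta(x))-Y(\vartheta(x'))\|,\qquad d_\perp=\|\nu(x)-\nu(x')\|.$$

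A superscript $+$ denotes the same quantities for $\psi x,\psi x'$. Join the two points by the path $Y(\theta(s))+(1-s)\nu(x)+s\nu(x')$, where $\theta(s)$ is a shortest path in $\mathcal S$. The length of $\theta(s)$ is at most $Cd_\parallel$. Integrating Lemma 4 and (21) along the path gives

$$d_\perp^+\le\tfrac14d_\perp+\eta\,d_\parallel,\qquad d_\parallel^+\ge\tfrac34d_\parallel-Cd_\perp.\tag{22}$$

For large $N$, the quantity $\ell=d_\perp-4\eta d_\parallel$ therefore satisfies $\ell^+\le\ell/2$. It is bounded on pairs in $\mathcal A_N$, and $\psi$ maps $\mathcal A_N$ onto itself, so $\ell\le0$ on all such pairs. It follows that $\mathcal A_N=Y_N(\mathcal S)$, where

$$Y_N=Y+\zeta,\qquad\vartheta\circ Y_N=\mathrm{id},\qquad\sup\|\zeta\|+\mathrm{Lip}\,\zeta\le C\eta.\tag{23}$$

Equation (22) also shows that $\psi^{-1}$ is $3/2$-Lipschitz on $\mathcal A_N$.

**Regularity.** For $x\in\mathcal A_N$, let $\mathcal H(x)$ be the linear space of vectors $y$ with $\|D\psi^{-j}(x)y\|=o(2^j)$ as $j\to\infty$. By the Lipschitz bound on $\psi^{-1}$, it contains every limit of normalized chords of $\mathcal A_N$ whose endpoints tend to $x$.

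Iterating the infinitesimal form of $\ell^+\le\ell/2$ along the backward orbit gives $\|D\nu\,y\|\le C\eta|D\vartheta\,y|$ for $y\in\mathcal H(x)$. So $D\vartheta$ is injective on $\mathcal H(x)$.

Consider difference quotients of $Y_N$ whose two base points tend to $\vartheta(x)$, with limiting direction $\tau$. They are bounded, and their only possible limit is the vector $y\in\mathcal H(x)$ with $D\vartheta\,y=\tau$. This vector is linear in $\tau$. Hence $Y_N$ is strictly differentiable at every point, and so is $C^1$.

**The reduced field.** Invariance gives Theorem 1(i), with $V_N=\sqrt N\,D\vartheta(Y_N)f(Y_N)$. We have

$$D[f(Y_N)-f(Y)]=Df(Y_N)D\zeta+[Df(Y_N)-Df(Y)]DY.$$

The last term has norm at most $C\|\zeta\|\,\|DY\|_\infty$. So $f(Y_N)-f(Y)\prec\eta$ in $C^1$, and the same argument applies to $\Omega$. Combining this with (20), (23) and the identity $D\vartheta(Y)DY=\mathrm{id}$ gives

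$$(V_N,H_N)=\sqrt N\,(\Pi E_N,\Lambda E_N)+O_\prec(N^{-1/4})\quad\text{in }C^1(\mathcal S).\tag{24}$$

**Tracking.** For $x\in\mathcal T$, put $\bar x=Y_N(\vartheta(x))$. The segment from $x$ to $\bar x$ lies in $\mathcal T$. Lemma 4 and (23) give

$$\|\psi x-\overline{\psi x}\|\le(\tfrac14+C\eta)\|x-\bar x\|\le\tfrac12\|x-\bar x\|.$$

The points $x_j=\overline{\psi^jx}$ of $\mathcal A_N$ thus satisfy $\|\psi^jx-x_j\|+\|\psi x_j-x_{j+1}\|\le C2^{-j}$. Since $\psi^{-1}$ is $3/2$-Lipschitz on $\mathcal A_N$, the sequence $\psi^{-j}x_j$ converges to a point $x^*\in\mathcal A_N$, and

$$\|\psi^jx^*-x_j\|\le C\sum_{l\ge j}(3/2)^{l+1-j}\,2^{-l}\le C2^{-j}.$$

Grönwall's inequality covers the times between multiples of $t_0$. After halving $\delta$, this proves Theorem 1(ii).

#### Coupling to independent units

It remains to compare $\sqrt NE_N$ with $G_N$. We show that the vectors $u^K(\theta)$ have nearly deterministic coordinates in a suitable probe basis.

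Take a grid in $\Theta$ of mesh $s=N^{-\beta}$, where $\beta>0$ is a small constant. Let $L\prec N^{\beta(r+1)}$ be the number of pairs $(k,\theta)$ with $0\le k\le K$ and $\theta$ in the grid. Adjoin to $\mathbb R^N$ one new orthonormal vector $e_{k,\theta}$ for each pair. Extend $\chi$ by mapping these vectors to independent standard Gaussian vectors. Lemma 1 remains valid for the extended map.

With $\sigma=N^{-1/6}$, define unit vectors

$$\hat u^0(\theta)=\sqrt{1-\sigma^2}\,u^0+\sigma e_{0,\theta},\qquad \hat u^{k+1}(\theta)=\sqrt{1-\sigma^2}\,\mathcal U_\theta(\hat u^k(\theta))+\sigma e_{k+1,\theta}.$$

Any two chains of iterates, perturbed or not, form a probe sequence of length $O(\log N)$. For unit vectors $u,u'$ in their span, (13) gives

$$\langle\mathcal U_\theta(u),\mathcal U_{\theta'}(u')\rangle=\Gamma_{\theta\theta'}(\langle u,u'\rangle)+O_\prec(N^{-1/2}),$$

$$\langle u^0,\mathcal U_\theta(u)\rangle=\mathbb E\phi(x_\theta)/\sqrt{b(\theta)}+O_\prec(N^{-1/2}).$$

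By (12), these errors do not accumulate along the iteration. We obtain three facts.

1. The Gram matrix $\hat Q$ of all the $\hat u^k(\theta)$ is entrywise within $O_\prec(N^{-1/2})$ of a deterministic symmetric matrix $\bar Q$.
2. $\langle u^K(\theta),u^K(\theta')\rangle=\gamma(\theta,\theta')+O_\prec(N^{-1/2})$.
3. $\|u^K(\theta)-\hat u^K(\theta)\|^2\prec\sigma^2+N^{-1/2}$, because $\Gamma_{\theta\theta}(1)=1$.

Now form a single probe sequence. List all the $\hat u^k(\theta)$ in order of increasing $k$, followed by all the $u^k(\theta)$. Let $Z$ be its $N\times2L$ Gaussian matrix, and let $a(\theta)$ be the coordinates of $u^K(\theta)$.

The coordinates of the perturbed iterates are the rows of the Cholesky factor of $\hat Q$, and $\hat Q\succeq\sigma^2$. For small $\beta$, every matrix on the segment from $\hat Q$ to $\bar Q$ has spectrum in $[\sigma^2/2,2L]$. Differentiating a Cholesky factorization $Q=\mathsf C\mathsf C^T$ gives

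$$\|d\mathsf C\|_{\rm HS}\le\|Q\|^{1/2}\,\|Q^{-1}\|\,\|dQ\|_{\rm HS}.$$

By facts 1 and 3, there are deterministic vectors $\bar a(\theta)$ with $a(\theta)-\bar a(\theta)\prec L^{3/2}N^{-1/6}$.

By fact 2, the Gram matrix $Q_1$ of the $\bar a(\theta)$ is within $O(L^3N^{-1/6})$, in operator norm, of the grid matrix $Q_2=(\gamma(\theta,\theta'))$. Write the matrix with columns $\bar a(\theta)$ as $\mathsf OQ_1^{1/2}$, with $\mathsf O$ an isometry. Let $a^*(\theta)$ be the columns of $\mathsf OQ_2^{1/2}$. These vectors are deterministic, and the inequality $\|Q_1^{1/2}-Q_2^{1/2}\|\le\|Q_1-Q_2\|^{1/2}$ gives

$$a^*(\theta)\cdot a^*(\theta')=\gamma(\theta,\theta'),\qquad a(\theta)-a^*(\theta)\prec L^{3/2}N^{-1/12}.\tag{25}$$

Set $z_i(\theta)=Z_ia^*(\theta)$ on the grid. These are independent copies of $z$ on the grid, and they are independent of the loadings. Extend each of them to $\Theta$ by independent conditional sampling.

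For a grid point $\theta$, let $\mathcal R(a)$ be the empirical average of $\Psi(n_i,\ m_i\cdot\kappa+I_i+\sqrt\Delta Z_ia)$ minus its expectation at fixed $a$. That expectation is $F(\theta)$ for every unit vector $a$. Hence

$$\sqrt NE_N(\theta)-G_N(\theta)=\sqrt N\,\big[\mathcal R(a(\theta))-\mathcal R(a^*(\theta))\big].$$

Apply (13) to the directional derivatives of $\mathcal R$. Its Lipschitz constant on the unit ball is $\prec L^CN^{-1/2}$. By (25), for small enough $\beta$ the difference above is w.o.p. at most $N^{-1/13}$ on the grid.

Each fixed derivative of $\sqrt NE_N-G_N$ is w.o.p. at most $N$. Take $\beta<1/13$, and choose $p$ large in (9). This gives $\|\sqrt NE_N-G_N\|_{C^1}\le N^{-c}$. Together with (24), it proves the $C^1$ estimate in Theorem 1(iv).

On the grid, (25) also gives $\max_i|X_i(\theta)-x_{i,\theta}|\prec L^2N^{-1/12}$. Both $X_i$ and $x_{i,\theta}$ have $\theta$-derivatives $\prec1$, uniformly in $i$, so leaving the grid costs $O_\prec(N^{-\beta})$. Finally,

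$$\|Y_N-X\|_\infty\le\|\xi\|_\infty+\sqrt N\|\zeta\|\prec N^{-1/4}.$$

This completes part (iv).

The field $G_N$ is a normalized sum of independent, identically distributed, centered fields. They have finite second moments in the Sobolev space $H^p(\Theta)$ for every $p$. The Hilbert-space central limit theorem and Sobolev embedding give $G_N\to G$ in law in $C^1$. Part (iii) follows, and Theorem 1 is proved. ∎

### Ring and sphere attractors

We now prove Theorem 2.

**Stability.** Put $\mathsf a(v)=\mathbb E\phi'(\sqrt vz)$ and $\mathsf b(v)=\mathbb E\phi(\sqrt vz)^2$. Gaussian integration by parts gives

$$F(\kappa,\Delta)=\big(\lambda\mathsf a(v)\kappa,\ g^2\mathsf b(v)\big),\qquad v=\Sigma_m^2|\kappa|^2+\Delta.$$

The function $\mathsf a$ decreases from $1$ to $0$ with $\mathsf a'<0$, so $q$ is well defined. The Gaussian Poincaré inequality is strict for $\tanh$, and gives $g_c^2b<q$. Thus $\kappa_0>0$, and (S1) and (S2) hold on $\mathcal S$.

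The matrix $\mathcal M$ is the identity on tangent directions. It preserves the plane spanned by the radial direction and $\Delta$, where

$$\mathcal M-1=\begin{pmatrix}2\lambda\mathsf a'\Sigma_m^2\kappa_0^2&\lambda\mathsf a'\kappa_0\\2g^2\mathsf b'\Sigma_m^2\kappa_0&g^2\mathsf b'-1\end{pmatrix}.$$

The determinant is $-2\lambda\mathsf a'\Sigma_m^2\kappa_0^2>0$. The trace is negative, because $\mathsf b'(q)=\mathbb E(\phi'^2+\phi\phi'')\le g_c^{-2}$. So (S3) holds, and $\Pi$ is the orthogonal projection onto the tangent space.

**Covariance.** The activations $x,x'$ at $\omega,\omega'$ are jointly Gaussian with variance $q$. By (3), their covariance solves (6). That equation has a unique solution because $g^2|\mathcal C'|\le g^2/g_c^2<1$.

The variable $n\cdot\tau$ is independent of $x$ and has covariance $\lambda\kappa_0\,\tau\cdot\omega'$ with $x'$. The symmetric statement holds for $n\cdot\tau'$. Two integrations by parts in $\mathbb E[(n\cdot\tau)(n\cdot\tau')\phi(x)\phi(x')]$ give (7).

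**Counting equilibria.** By Theorem 1, the equilibria near $\mathcal A_N$ correspond exactly to the zeros of $V_N$. The field $V$ is smooth and Gaussian, and $V(\omega)$ has the nondegenerate covariance $\Sigma_n^2b\,\mathrm{Id}$. For such a field, all zeros are almost surely nondegenerate, and the Kac–Rice formula

$$\mathbb E\mathcal Z=\int_{S^d}p_{V(\omega)}(0)\;\mathbb E\big[\,|\det DV(\omega)|\ \big|\ V(\omega)=0\big]\,d\omega$$

holds, where $p_{V(\omega)}$ is the density of $V(\omega)$ (Azaïs and Wschebor, 2009, Chapter 6). Fyodorov (2016) used this formula for random flows on spheres. The number of zeros is locally constant in $C^1$ around a field whose zeros are all nondegenerate, so (5) gives convergence in law.

Near a pole, use the coordinates $\omega=(\sqrt{1-|y|^2},y)$ and the tangent frame $\tau_i=e_i-y_i\omega$. In these coordinates (7) has no term linear in $(y,y')$. Hence $V$ and $DV$ are independent at the pole.

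Equation (6) gives $Q'(1)=(q-g^2b)/(1-g^2/g_c^2)$. The terms of (7) that are bilinear in $y$ and $y'$, divided by $\Sigma_n^2b$, are then

$$s_1\,\delta_{ik}\,y\cdot y'+y_iy_k'+s_2\,(y_i'y_k+y_iy_k').$$

So $DV/(\Sigma_n\sqrt b)$ has the law of $\Xi$, which proves the formula for $\mathbb E\mathcal Z$. For $d=1$, $\Xi$ is a scalar of variance $1+s_1+2s_2$, and this gives (8).

As $g\uparrow g_c$, we have $s_1\asymp(g_c-g)^{-1}$ because $q>g_c^2b$, while $s_2$ stays bounded. Thus $\Xi/\sqrt{s_1}$ tends to a standard Gaussian matrix, and $\mathbb E\mathcal Z\asymp(g_c-g)^{-d/2}$.

**Possible slow flows.** Write $n=(\lambda/\Sigma_m^2)m+\sigma_0n'$, where $\sigma_0>0$ and $n'$ is an independent standard Gaussian vector. Accordingly, $V$ is a sum of two independent centered Gaussian fields. The second is $\sigma_0$ times the tangential projection of a field with $r$ independent components, each with covariance $\mathcal C(Q(\omega\cdot\omega'))$.

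By the Hermite expansion, $\mathcal C$ is an odd power series with nonnegative coefficients. Infinitely many are positive, since $\tanh$ is not a polynomial. Iterating (6) from $Q=0$ shows that $Q(t)$ is an odd power series with nonnegative coefficients and a positive linear term. So $\mathcal C(Q(t))$ has nonnegative coefficients and contains arbitrarily high odd powers.

The kernel $(\omega\cdot\omega')^j$ has a positive eigenvalue on every spherical harmonic of degree $j,j-2,\dots$. Each component of the second field therefore has positive variance on every odd harmonic. Odd polynomials are $C^1$-dense in the odd $C^1$ functions, so the support of the second field contains every odd tangent field. The support of the first field contains $0$.

Hence $\mathbb P(V\in\mathcal O)>0$. Since $\mathcal O$ is open, (5) gives $\liminf_N\mathbb P(V_N\in\mathcal O)\ge\mathbb P(V\in\mathcal O)$. ∎

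## References

Azaïs, J.-M., and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bates, P. W., Lu, K., and Zeng, C. (2008). Approximately invariant manifolds and global dynamics of spike states. *Invent. Math.* 174.

Beiran, M., Dubreuil, A., Valente, A., Mastrogiuseppe, F., and Ostojic, S. (2021). Shaping dynamics with multiple populations in low-rank recurrent networks. *Neural Comput.* 33. arXiv:2007.02062.

Ben Arous, G., and Guionnet, A. (1995). Large deviations for Langevin spin glass dynamics. *Probab. Theory Relat. Fields* 102.

Berthier, R., Montanari, A., and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference* 9.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* 325.

Castellanos, A., Coolen, A. C. C., and Viana, L. (1998). Finite size effects in separable recurrent neural networks. arXiv:cond-mat/9803386.

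Celentano, M., Cheng, C., and Montanari, A. (2021). The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.

Crisanti, A., and Sompolinsky, H. (2018). Path integral approach to random neural networks. *Phys. Rev. E* 98. arXiv:1809.06042.

Darshan, R., and Rivkind, A. (2022). Learning to represent continuous variables in heterogeneous neural networks. *Cell Rep.* 39.

Fenichel, N. (1971). Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.* 21.

Fyodorov, Y. V. (2016). Topology trivialization transition in random non-gradient autonomous ODEs on a sphere. *J. Stat. Mech.*

Itskov, V., Hansel, D., and Tsodyks, M. (2011). Short-term facilitation may stabilize parametric working memory trace. *Front. Comput. Neurosci.* 5.

Li, G., and Wei, Y. (2022). A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

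Mastrogiuseppe, F., and Ostojic, S. (2018). Linking connectivity, dynamics and computations in low-rank recurrent neural networks. *Neuron* 99. arXiv:1711.09672.

Reeves, G. (2025). Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.

Ságodi, Á., Martín-Sánchez, G., Sokół, P., and Park, I. M. (2024). Back to the continuous attractor. arXiv:2408.00109.

Schuessler, F., Dubreuil, A., Mastrogiuseppe, F., Ostojic, S., and Barak, O. (2020). Dynamics of random recurrent networks with correlated low-rank structure. *Phys. Rev. Research* 2. arXiv:1909.04358.

Seeholzer, A., Deger, M., and Gerstner, W. (2019). Stability of working memory in continuous attractor networks under the control of short-term plasticity. *PLoS Comput. Biol.* 15.

Sompolinsky, H., Crisanti, A., and Sommers, H.-J. (1988). Chaos in random neural networks. *Phys. Rev. Lett.* 61.
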